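\documentclass[10pt,a4paper]{article}
\usepackage{charter, amsmath, amsthm, amssymb}
\usepackage[lmargin=30mm,rmargin=30mm,tmargin=25mm,bmargin=25mm]{geometry}
\renewcommand{\baselinestretch}{1.10}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Short Hardness Proofs for Minimum Entropy Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\sloppy

\begin{abstract}
We give short proofs of two theorems of Cardinal, Fiorini, and Joret: the
approximation threshold of minimum entropy set cover is $\log e$ bits, and
minimum entropy coloring is NP-hard on unweighted chordal graphs. The second
proof extends to unweighted interval graphs, a case they left open.
\end{abstract}

\section{Introduction}

A solution of a covering or coloring problem divides a finite set into
classes. Instead of counting the classes, one can ask how much information is
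needed to name the class of a random element. If the classes contain fractions
$p_1,p_2,\dots$ of the elements, this amount is the entropy
$$
H(p) := \sum_{i \,:\, p_i>0} p_i \ln \frac{1}{p_i}.
$$
We compute with natural logarithms, so our unit is the nat. One nat equals
$\log e \approx 1.4427$ bits, where $\log$ denotes the binary logarithm.\medskip

We consider two results from the survey of Cardinal, Fiorini, and
Joret~\cite{survey}: its leading theorem, which settles the approximability of
minimum entropy set cover~\cite[Theorem~1]{survey}, and its new hardness
theorem, on coloring chordal graphs~\cite[Theorem~7]{survey}. They are proved
in full in Sections~\ref{sec:cover} and~\ref{sec:col}, which are independent of
each other. The first proof uses only the standard hardness of label cover, on
which the original proof also rests. The second uses only the NP-hardness of
set cover. We end by answering the question of~\cite{survey} on interval graphs
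(Theorem~\ref{thm:interval}).

\section{Minimum Entropy Set Cover}
\label{sec:cover}

Halperin and Karp~\cite{HK05} introduced the following problem in their study
of haplotypes.
\begin{description}
\item[\sc instance:] A finite set $U$ and a family of subsets whose union is $U$
\item[\sc solution:] A map $\phi$ sending each element to a member of the
family that contains it
\item[\sc objective:] Minimize $H(\phi) := H(p)$, where $p_i$ is the fraction
of $U$ sent to the $i$th set
\end{description}
The greedy algorithm repeatedly picks a set with the most unassigned elements
and sends all of them to it.

\paragraph{Results.}

\begin{theorem}[\cite{tight,survey}]
\label{thm:cover}
The entropy of the greedy solution exceeds the optimum by at most $\log e$
bits. For each $\epsilon>0$, achieving an additive error of $\log e-\epsilon$
bits is NP-hard.
\end{theorem}

The first assertion already has a proof of a few lines~\cite{tight}, which we
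recall without claiming any improvement. The difficulty lies in the second. Its
original proof adapts a reduction of Feige, Lov\'asz, and Tetali~\cite{FLT04},
which is built on the multi-prover system of Feige~\cite{F98}. Later accounts
of Feige's reduction retain this system, either by sampling tuples of neighbors
in a label cover instance~\cite[Appendix~D]{CGKLL19} or by starting from a
variant of label cover with a stronger soundness
condition~\cite[Section~9.2]{M20}.

Our set system is still Feige's, in the form given by Manurangsi~\cite{M20},
but we build it directly on an ordinary label cover instance. What is new is
the analysis. The one-line inequality~\eqref{eq:product} makes the multi-prover
system unnecessary, and the inequality $e^z\ge 1+z$ then turns a bound on
coverage into a bound on entropy. The only parameter to choose is the soundness
$\delta$ of the label cover instance.

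\paragraph{Analysis of the Greedy Algorithm.}

Let $c(u)$ be the size of the greedy class of $u$. Take a class $C$ of an
optimal solution, and call its elements $u_{|C|},\dots,u_1$ in the order in
which the greedy algorithm assigns them, with ties broken arbitrarily. When the
step that assigns $u_j$ begins, the elements $u_j,\dots,u_1$ are unassigned and
lie in a common set. Hence $c(u_j)\ge j$, and the greedy entropy exceeds the
optimum by
$$
\frac1{|U|}\sum_C\sum_{u\in C}\ln\frac{|C|}{c(u)}
\;\le\; \frac1{|U|}\sum_C \ln\frac{|C|^{|C|}}{|C|!}
\;\le\; \frac1{|U|}\sum_C |C| \;=\; 1
$$
nat, where we used $s^s/s!\le e^s$. This is the first assertion of
Theorem~\ref{thm:cover}.

\paragraph{Hardness of Approximation.}

A \emph{label cover} instance with alphabets $\Sigma,\Gamma$ is a simple
bipartite graph with sides $A$ and $B$, together with a map
$\pi_{ab}:\Sigma\to\Gamma$ for each edge $ab$, where $a\in A$ and $b\in B$. We
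require that all vertices on the same side have the same positive degree. A
labeling gives each $a\in A$ a label $\sigma_a\in\Sigma$ and each $b\in B$ a
label $\gamma_b\in\Gamma$. It \emph{satisfies} the edge $ab$ if
$\pi_{ab}(\sigma_a)=\gamma_b$. The \emph{value} of the instance is the largest
fraction of edges that a labeling satisfies. The next statement is the usual
combination of the PCP theorem with parallel repetition; for the regularity of
the graph, see~\cite[Section~2]{F98}.

\begin{theorem}[\cite{ALMSS98,AS98,R98}]
\label{thm:lc}
For every $\delta\in(0,1)$ there are finite alphabets $\Sigma,\Gamma$ for which
it is NP-hard to distinguish label cover instances of value $1$ from instances
of value at most $\delta$.
\end{theorem}

Given such an instance, write $N(v)$ for the set of neighbors of a vertex $v$,
and define
\begin{align*}
U &:= \{(b,x) \;:\; b\in B,\ x \text{ is a map from } \Gamma \text{ to } N(b)\},\\
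S_{a,\sigma} &:= \{(b,x)\in U \;:\; b\in N(a),\ x(\pi_{ab}(\sigma))=a\}
\qquad (a\in A,\ \sigma\in\Sigma).
\end{align*}
This takes polynomial time, since the alphabets are fixed. All random choices
below are uniform. In a random element $(b,x)$ of $U$, the vertex $b$ is
uniform and, given $b$, the values $x(\gamma)$ are independent random neighbors
of $b$. By regularity, a random neighbor of a random $b$ is uniform in $A$. In
particular, every set $S_{a,\sigma}$ has size $|U|/|A|$.

If a labeling satisfies all edges, then
$S_{a,\sigma_a}=\{(b,x) \in U : x(\gamma_b)=a\}$. These $|A|$ sets partition
$U$, and so give a solution of entropy $\ln|A|$. (Thus if the sets
$S_{a,\sigma}$ fail to cover $U$, the value is not $1$ and the instance can be
rejected at once.) For instances of small value we need one lemma.

\begin{lemma}
\label{lem:miss}
Suppose that the value is at most $\delta$. Let $L(a)\subseteq\Sigma$ for each
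$a\in A$, and let $\lambda:=\Ex_a|L(a)|$. Then the sets $S_{a,\sigma}$ with
$\sigma\in L(a)$ leave uncovered a fraction at least
$e^{-\lambda}-\sqrt{\delta\lambda}$ of $U$.
\end{lemma}

\begin{proof}
Let $p_{b,\gamma}$ be the fraction of neighbors $a$ of $b$ such that
$\gamma\in\pi_{ab}(L(a))$. The element $(b,x)$ is covered exactly when, for
some $\gamma$, the vertex $x(\gamma)$ is such a neighbor. Put
$s_b:=\sum_\gamma p_{b,\gamma}$ and $\mu_b:=\max_\gamma p_{b,\gamma}$. By
independence, and since $1-p\ge e^{-p}(1-p^2)$ for $p\in[0,1]$, the probability
given $b$ that $(b,x)$ is uncovered is
\begin{equation}
\label{eq:product}
\prod_\gamma(1-p_{b,\gamma})
\;\ge\; e^{-s_b}\prod_\gamma(1-p_{b,\gamma}^2)
\;\ge\; e^{-s_b}(1-\mu_b s_b)
\;\ge\; e^{-s_b}-\mu_b .
\end{equation}
The number $s_b$ is at most the average of $|L(a)|$ over $a\in N(b)$. Hence
$\Ex_b\, s_b\le\lambda$, and $\Ex_b\, e^{-s_b}\ge e^{-\lambda}$ by convexity.

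To bound $\Ex_b\,\mu_b$, give each $b$ a label $\gamma_b$ that maximizes
$p_{b,\gamma}$. Then $\Ex_b\,\mu_b$ is the fraction of edges $ab$ with
$\gamma_b\in\pi_{ab}(L(a))$. With these labels fixed, let $g(a)$ be the largest
fraction of the edges at $a$ that a single label for $a$ satisfies. We have
$\Ex_a\, g(a)\le\delta$ by hypothesis. The union bound and the Cauchy--Schwarz
inequality give
\[
\Ex_b\,\mu_b \;\le\; \Ex_a\min\{1,\ g(a)|L(a)|\}
\;\le\; \Ex_a\sqrt{g(a)|L(a)|} \;\le\; \sqrt{\delta\lambda}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of the second assertion of Theorem~\ref{thm:cover}]
Suppose that the value is at most $\delta$, and let $\phi:U\to A\times\Sigma$
be any solution. The weights
$w_{a,\sigma}:=|A|\cdot|\phi^{-1}(a,\sigma)|/|U|$ lie in $[0,1]$ and add up to
$|A|$. For a random $u\in U$,
$$
H(\phi)-\ln|A| \;=\; \Ex_u\ln\frac1{w_{\phi(u)}}
\;=\; \int_0^1 P[w_{\phi(u)}\le t]\,\frac{dt}{t}.
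$$
For $t\in(0,1]$, let $L_t(a):=\{\sigma : w_{a,\sigma}>t\}$ and
$\lambda(t):=\Ex_a|L_t(a)|$. As the weights add up to $|A|$,
$$
\int_0^1\lambda(t)\,dt=1 \qquad\text{and}\qquad \lambda(t)\le\frac1t.
$$
An element $u$ lying in no set of weight greater than $t$ has
$w_{\phi(u)}\le t$. So Lemma~\ref{lem:miss} and $e^z\ge1+z$ yield
$$
\frac{P[w_{\phi(u)}\le t]}{t}
\;\ge\; e^{-\lambda(t)-\ln t}-\sqrt\delta\,t^{-3/2}
\;\ge\; 1-\ln t-\lambda(t)-\sqrt\delta\,t^{-3/2}.
$$
Integrating over $[\sqrt\delta,1]$, we obtain
$$
H(\phi)-\ln|A| \;\ge\; \int_{\sqrt\delta}^1(1-\ln t)\,dt \;-\;1\;-\;2\delta^{1/4}.
$$
Since $\int_0^1(1-\ln t)\,dt=2$, the right-hand side tends to $1$ as
$\delta\to0$.

Given $\epsilon>0$, choose $\delta$ so that the right-hand side is at least
$1-\epsilon/2$. An algorithm with additive error $1-\epsilon$ nats returns an
entropy of at most $\ln|A|+1-\epsilon$ when the value is $1$, and of at least
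$\ln|A|+1-\epsilon/2$ when the value is at most $\delta$. It therefore solves
the NP-hard problem of Theorem~\ref{thm:lc}. As $\epsilon$ is arbitrary, the
statement in bits follows.
\end{proof}

\section{Minimum Entropy Coloring}
\label{sec:col}

The coloring version of the problem comes from the work of Alon and
Orlitsky~\cite{AO96} on source coding.
\begin{description}
\item[\sc instance:] A graph $G$, with no weights on its vertices
\item[\sc solution:] A coloring $\phi$ of the vertices by positive integers, in
which no edge is monochromatic
\item[\sc objective:] Minimize $H(p)$, where $p_i$ is the fraction of vertices
of color $i$
\end{description}

\paragraph{Results.}

Cardinal, Fiorini, and Joret first established NP-hardness for interval graphs
with vertex weights~\cite{coloring}. They later removed the weights, at the
price of a larger class of graphs.

\begin{theorem}[\cite{survey}]
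\label{thm:chordal}
It is NP-hard to find a minimum entropy coloring of an unweighted chordal
graph.
\end{theorem}

Their proof starts from circular arc coloring, imitates the weights with a
gadget made of intervals of lengths $1,1/2,\dots,1/k$, and compares
distributions in the dominance order. We need none of these ingredients. They
also note that their graphs are strongly chordal, and ask about the smaller
class of interval graphs. The next theorem recovers the remark and answers the
question; we know of no earlier answer.

\begin{theorem}
\label{thm:interval}
It is NP-hard to find a minimum entropy coloring of an unweighted interval
graph.
\end{theorem}

In both proofs we partition the \emph{whole} graph into cliques, whose sizes
then act as upper bounds on the colors. Clique partitions are a familiar source
of lower bounds for sum coloring~\cite{MSLL10}, and pendant cliques are already
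used on part of the graph in~\cite{survey}. Coloring with upper bounds on the
colors was shown to be hard on split graphs and on interval graphs by Bonomo,
Dur\'an, and Marenco~\cite{BDM09}, and our reductions are close to theirs.
Cutting a circle open and staggering the loose ends follows Marx~\cite{M05}.
The additional step in Theorem~\ref{thm:interval} is to subdivide all the
intervals, which produces the partition into cliques.

\paragraph{Hardness for Unweighted Chordal Graphs.}

Let the $n$ vertices of a graph be partitioned into cliques $Q_1,\dots,Q_m$.
Call a coloring \emph{packed} if it uses the colors $1,\dots,|Q_j|$ on $Q_j$,
for every $j$. By the following lemma, a minimum entropy coloring tells us
whether a packed coloring exists.

\begin{lemma}
\label{lem:packed}
Let $\phi$ be a minimum entropy coloring, with colors numbered so that
$p_1\ge p_2\ge\cdots$. If some coloring is packed, then so is $\phi$.
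\end{lemma}

\begin{proof}
A packed coloring has the distribution $q$ given by
$q_i:=|\{j:|Q_j|\ge i\}|/n$. Since the colors within a clique are distinct,
$$
H(q) \;\ge\; H(p)
\;=\; \frac1n\sum_j\sum_{v\in Q_j}\ln\frac1{p_{\phi(v)}}
\;\ge\; \frac1n\sum_j\sum_{i=1}^{|Q_j|}\ln\frac1{p_i}
\;=\; \sum_{i\,:\,q_i>0} q_i\ln\frac1{p_i}.
$$
By Gibbs' inequality, the last sum is strictly larger than $H(q)$ unless $p=q$.
Thus $p=q$, and $\sum_v\phi(v)=n\sum_i i\,q_i=\sum_j(1+2+\dots+|Q_j|)$. This
is possible only if $\phi$ is packed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
Given a family $\mathcal S$ of subsets of a set $U$ and an integer $k$ with
$1\le k\le|\mathcal S|$, it is NP-hard to decide whether $k$ of the sets cover
$U$~\cite{K72}. Form a graph on $\mathcal S\cup U$ by making $\mathcal S$ a
clique and joining each $u\in U$ to the sets that do \emph{not} contain it.
Then complete each $u$ to a clique $Q_u$ of size $k$, using $k-1$ new vertices
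of its own. The graph is chordal: the new vertices, followed by $U$ and then by
$\mathcal S$, form a perfect elimination ordering. It is partitioned into the
cliques $\mathcal S$ and $Q_u$, $u\in U$.

In a packed coloring, each $u$ has a color at most $k$, and the set of that
color contains $u$. Hence the sets of colors $1,\dots,k$ cover $U$. Conversely,
suppose that $k$ sets cover $U$. Color $\mathcal S$ with
$1,\dots,|\mathcal S|$, starting with these sets. Give each $u$ the color of
one of them that contains it, and use the rest of $\{1,\dots,k\}$ on the rest
of $Q_u$. This coloring is packed. The theorem now follows from
Lemma~\ref{lem:packed}.
\end{proof}

\paragraph{Hardness for Unweighted Interval Graphs.}

Here we return to the problem used in~\cite{survey}. Given a family of arcs on
a circle and an integer $k$, at most the number of arcs, it is NP-hard to
decide whether the arcs can be colored with $1,\dots,k$ so that intersecting
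arcs get different colors~\cite{GJMP80}.

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
We may take the circle to be $\mathbb R/m\mathbb Z$ and the arcs to be of the
form $[a,b)$, with distinct endpoints $1,\dots,m-1$. We may also assume that no
point lies in more than $k$ arcs, as otherwise the answer is no. Add arcs
between consecutive endpoints until every point lies in exactly $k$ arcs. This
preserves $k$-colorability, because the added arcs can take the colors that are
missing at their location.

Cut the circle at $0$. The $i$th arc through $0$, for $1\le i\le k$, becomes an
interval $\ell_i$ starting at $0$ and an interval $r_i$ ending at $m$. Each
point of $[0,m)$ now lies in exactly $k$ intervals, and the arcs are
$k$-colorable if and only if
\begin{equation}
\label{eq:ends}
\text{the intervals have a $k$-coloring in which $\ell_i$ and $r_i$ get color
$i$, for all $i$.}
\end{equation}

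Suppose that we split an interval $[a,b)$ into $[a,z)$ and $[z,b)$, at a point
$z$ that is not an endpoint of any interval. The other $k-1$ intervals through
$z$ meet both pieces, so every $k$-coloring gives the two pieces the same
color. Splitting therefore does not affect~\eqref{eq:ends}, provided that the
names $\ell_i$ and $r_i$ pass to the pieces with endpoints $0$ and $m$. Split
each original interval once in $(t,t+\frac12)$ for every integer $t$ in its
interior, using a new point each time. Every resulting interval contains
exactly one of the points $\frac12,\frac32,\dots,m-\frac12$. This partitions
the intervals into $m$ cliques of size $k$.

Finally, extend $\ell_i$ to the left as far as $1-i$, and $r_i$ to the right as
far as $m+i-1$. No new adjacency is created. For $1\le j<k$, add two further
cliques to the graph and to the partition: $j$ copies of $[-j,1-j)$, and $j$
copies of $[m+j-1,m+j)$. The neighbors of the first clique outside itself are
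the $\ell_i$ with $i>j$, and those of the second are the $r_i$ with $i>j$. The
resulting interval graph has $km+k(k-1)$ vertices.

A packed coloring uses only the colors $1,\dots,k$. It gives $\ell_i$ a color
at least $i$, since for $i>1$ this interval meets all members of an added
clique of size $i-1$. The $\ell_i$ have distinct colors, so $\ell_k$ has color
$k$, then $\ell_{k-1}$ has color $k-1$, and so on. The same is true of the
$r_i$, and~\eqref{eq:ends} holds. Conversely, a coloring as in~\eqref{eq:ends}
extends to a packed coloring, by using $1,\dots,j$ on each added clique of size
$j$. Lemma~\ref{lem:packed} completes the proof.
\end{proof}

\end{document}
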